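# ON THE CONVERGENCE OF STATISTICAL SEARCH WITHOUT A UNIFORM EXPLORATION BOUND

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Devroye showed that random search with exact measurements finds the essential infimum of a measurable function if $\sum p_j\alpha_j=\infty$. Here $p_j$ is the probability of a new trial and $\alpha_j$ is the weight of a fixed basic distribution in the trial law. This theorem is extended to searches with no basic component. The chance of hitting a target may degenerate as a function of the basepoint, with a polynomial tail of order $\beta$. For $\beta>0$, the initial law must be absolutely continuous and the trial laws must be dominated by a kernel that improves integrability by an amount $\sigma$. Convergence with probability one (WP1) then follows from $\sum p_j\alpha_j(1+p_0+\dots+p_{j-1})^{-\beta/\sigma}=\infty$, and no weaker condition on the weights suffices for the whole class. For hierarchical search with a fixed finite mixture of positive reversible digit mutations, a necessary and sufficient condition of convergence is found. In particular, flipping the binary digits of the basepoint independently with probability $f\in(0,1/2]$, from a uniform start, finds the essential infimum of every measurable function on $[0,1]$ if and only if $f\ge 1/4$.

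**INTRODUCTION:** In random search [2], a trial point replaces the current basepoint whenever it has a smaller performance index $Q$. Devroye [1] studied this scheme for an arbitrary $Q$. At iteration $j$ a new trial is made with probability $p_j$. It is drawn from a fixed basic distribution $\gamma$ with probability $\alpha_j$, and by any other rule otherwise. His main theorem gives convergence WP1 to the minimum defined by $\gamma$ when

$$(1)\qquad \sum_j p_j\alpha_j=\infty .$$

General conditions of the same kind were given by Solis and Wets [3], Rudolph [4], and Zhigljavsky and Žilinskas [5]. By the conditional Borel–Cantelli lemma, it suffices that the conditional probabilities of hitting the target have an infinite sum along the trajectory. Since the trajectory is unknown, the usual a priori test replaces each term by its infimum over all histories; see [6, Theorem 1]. Other approaches use topological assumptions [7], or establish a critical limit point in place of a global minimum [8].

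The infimum can be zero at every iteration. This happens when a point of $[0,1]$ is perturbed by flipping its binary digits with a probability below $1/2$. Every conditional trial law is then singular with respect to Lebesgue measure. Whether such a search converges depends on how fast the basepoint can be drawn into the small sets from which the target is hard to hit.

Theorem 1 expresses this competition as a series test, which contains (1) as a special case. Theorem 2 shows that the test is the best possible under its hypotheses. Theorem 3 treats hierarchical search with positive reversible digit mutations in fixed proportions. It shows that (1) is necessary exactly when a certain inequality for one digit fails. When that inequality holds, even with equality, $\sum p_j=\infty$ is enough. Theorem 4 gives explicit constants for binary digits.

Several tools are borrowed. The hypercontractive inequalities are those of Bonami [9] and Borell [10]. Their use for bounding transition probabilities between sets from below is due to Mossel et al. [11]. Yu, Anantharam and Chen [12] and Yu [13] express the exponential order of such probabilities by minimum-entropy couplings. Lemma 3 uses those couplings, built digit by digit in the manner of Marton [14], and adds a fluctuation estimate to settle the case of equality. Lemma 2 uses the value iteration of dynamic programming.

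**DESCRIPTION OF THE ALGORITHM:** Let $W$ be a standard Borel space with a probability measure $\gamma$, and let $Q:W\to R$. All sets and functions are measurable. The history at iteration $j\ge0$ is a $\sigma$-field $F_j$, which determines the *basepoint* $w_j$ and its value $q_j=Q(w_j)$. The numbers $p_j,\alpha_j\in[0,1]$ depend only on $j$. One iteration has two steps.

1°) A *trial point* $w^*_{j+1}$ is drawn. Its conditional law given $F_j$ is

$$(2)\qquad T_j=p_jG_j+(1-p_j)\delta_{w_j},$$

where $G_j$ is an $F_j$-measurable probability measure and $\delta_w$ is the unit mass at $w$.

2°) The value $Q(w^*_{j+1})$ is measured without error, and

$$(3)\qquad w_{j+1}=\begin{cases}w^*_{j+1}&\text{if }Q(w^*_{j+1})<q_j,\\ w_j&\text{otherwise.}\end{cases}$$

Time will be counted by

$$(4)\qquad B_j=1+p_0+\dots+p_{j-1}.$$

Comparison with an integral shows that $\sum p_jB_j^{-t}<\infty$ for $t>1$, and that $\sum p_j/B_j=\infty$ if $\sum p_j=\infty$. The letters $c,C$ denote positive constants whose values may change. Norms $\|\cdot\|_r$ of functions on $W$ refer to $\gamma$.

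**DEFINITION OF THE MINIMUM:** As in [1], the minimum is the essential infimum

$$(5)\qquad q_{min}=\inf\{q:\gamma\{Q\le q\}>0\}.$$

The value $-\infty$ is allowed. The search *converges for $Q$* if

$$(6)\qquad \max(q_j,q_{min})\to q_{min}\quad\text{WP1}.$$

By (3), once a trial point falls in $A=\{Q\le q\}$, all later basepoints lie in $A$. To prove (6), it is therefore enough to show that $A$ is reached WP1 for each $q>q_{min}$.

**A SERIES TEST FOR CONVERGENCE:** Two conditions will be used.

The *exploration condition of order $\beta\ge0$* requires that, for each $A$ with $\gamma(A)>0$, there be a function $k_A:W\to[0,1]$ with

$$(7)\qquad G_j(A)\ge\alpha_jk_A(w_j)\quad\text{WP1, for all }j.$$

If $\beta=0$, $k_A$ must be a positive constant. If $\beta>0$, it is only required that, for some $c_A>0$,

$$(8)\qquad \gamma\{k_A<c_At^\beta\}\le t\qquad(0<t\le1).$$

The *domination condition* requires a finite kernel $H$ and numbers $1\le r<s<\infty$ such that

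$$(9)\qquad G_j\le H(w_j,\cdot)\quad\text{WP1},\qquad \|fH\|_s\le C\|f\|_r\quad(0\le f\in L^r).$$

Here $fH$ is the density with respect to $\gamma$, assumed to exist, of the measure $\int f(x)H(x,\cdot)\gamma(dx)$. Put $\sigma=1/r-1/s$. The kernel $H$ need not have total mass one. Thus (9) permits any adaptive choice among finitely many kernels satisfying the norm bound, since their sum can serve as $H$.

**Theorem 1:** Let the exploration condition of order $\beta$ hold. If $\beta>0$, assume also (9), and assume that $w_0$ has a density with respect to $\gamma$. If

$$(10)\qquad \sum_j p_j\alpha_jB_j^{-\beta/\sigma}=\infty,$$

where the exponent is read as $0$ for $\beta=0$, then the search converges for $Q$.

**Proof:** Fix $q>q_{min}$ and $A=\{Q\le q\}$. The numbers $m_j=P\{w_j\notin A\}$ decrease to a limit $m$. By (2), (3) and (7),

$$(11)\qquad m_j-m_{j+1}\ge p_j\alpha_jE\{k_A(w_j);\,w_j\notin A\}.$$

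For $\beta=0$, summing (11) gives $m=0$.

Let $\beta>0$. By conditioning on events $\{f_0(w_0)\le n\}$, whose probabilities tend to one, the initial density $f_0$ may be assumed bounded. For every set $S$,

$$P\{w_{j+1}\in S\}\le P\{w_j\in S\}+p_jE\{H(w_j,S)\}.$$

Hence $w_j$ has a density $f_j$, and $f_{j+1}\le f_j+p_jf_jH$. Put $N_j=\|f_j\|_s$, $u=1-1/s$ and $\theta=1-\sigma/u\in[0,1)$. Since $\|f_j\|_1=1$, Hölder's inequality gives $\|f_j\|_r\le N_j^\theta$. Therefore $N_{j+1}\le N_j+Cp_jN_j^\theta$, and by concavity

$$N_{j+1}^{1-\theta}\le N_j^{1-\theta}+Cp_j .$$

It follows that $N_j\le CB_j^{u/\sigma}$. A second use of Hölder's inequality yields

$$(12)\qquad P\{w_j\in S\}\le C\big(B_j^{1/\sigma}\gamma(S)\big)^u\quad\text{for all }S\text{ and }j.$$

Suppose that $m>0$. For $0<\eta\le1$, let

$$E_j=\{k_A<c_A\eta^\beta B_j^{-\beta/\sigma}\}.$$

By (8) and (12), $P\{w_j\in E_j\}\le C\eta^u$. Choose $\eta$ so that this is at most $m/2$. Then (11) gives

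$$m_j-m_{j+1}\ge\tfrac12\,m\,c_A\eta^\beta p_j\alpha_jB_j^{-\beta/\sigma}.$$

The left side is summable, which contradicts (10). ∎

**Corollary:** Assume in addition that $p_j\to0$. Then $P\{Q(w^*_{j+1})\le q\mid F_j\}\to1$ WP1 for every $q>q_{min}$. If $Q$ is bounded, (6) also holds with $q_j$ replaced by the average measured performance $E\{Q(w^*_{j+1})\mid F_j\}$.

Indeed, the first quantity is at least $1-p_j$ once $q_j\le q$. The second differs from $q_j$ by at most $2p_j\sup|Q|$.

**Remark:** The hypothesis of [1] is $G_j\ge\alpha_j\gamma$. This is (7) with $\beta=0$ and $k_A=\gamma(A)$, and (10) is then (1). The proof also allows $\alpha_j$ to depend on $A$, so that the case $\beta=0$ includes the test by infima over histories.

**SHARPNESS OF THE TEST:** The negative results rest on a sequence of sets along which the basepoint is led away from the target.

**Lemma 1:** Let $\gamma(A)>0$. Let $S_n$, $n\ge n_0\ge1$, be sets disjoint from $A$, with $P\{w_0\in S_n\}>0$. Suppose that, for every $Q$, on the event $w_j\in S_n$,

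$$(13)\qquad T_j(S_{n+1})\ge u_je^{-bn},\qquad T_j(A)\le\eta_j+\sum_l v_{lj}e^{-h_ln}.$$

Here $l$ runs over a finite, possibly empty, set. The constants $b,h_l$ are positive, and $u_j,v_{lj},\eta_j$ are nonnegative numbers. If

$$(14)\qquad \sum_j\eta_j<1,\qquad \sum_jv_{lj}\Big(1+\sum_{i<j}u_i\Big)^{-h_l/b}<\infty\quad\text{for each }l,$$

then there is a bounded $Q$ for which the search does not converge.

**Proof:** Let $N(x)=\sup\{n:x\in S_n\}$, with $\sup\emptyset=0$. Put $Q=-1$ on $A$ and $Q=1/(1+N)$ elsewhere. Convergence requires that $A$ be reached.

Condition on $w_0\in S_n$. Until $A$ is reached, $N(w_j)$ is nondecreasing. Fix $l$, write $h=h_l$, and put

$$V_j=e^{-hN(w_j)}1\{w_j\notin A\},\qquad y_j=E\{V_j\}.$$

The sequence $V_j$ is nonincreasing. If $V_j>0$, a trial in $S_{N(w_j)+1}$ is accepted and multiplies $V_j$ by at most $e^{-h}$. By (13) and Jensen's inequality,

$$y_{j+1}\le y_j-(1-e^{-h})u_jy_j^{1+b/h}.$$

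Convexity of $y^{-b/h}$ gives $y_{j+1}^{-b/h}\ge y_j^{-b/h}+cu_j$, with $c$ independent of $n$. Hence $y_j\le(e^{bn}+c\sum_{i<j}u_i)^{-h/b}$.

The second bound in (13) holds with $n$ replaced by $N(w_j)$, also when this is infinite. The conditional probability of ever reaching $A$ is therefore at most

$$\sum_j\eta_j+\sum_l\sum_jv_{lj}\Big(e^{bn}+c\sum_{i<j}u_i\Big)^{-h_l/b}.$$

By (14) and dominated convergence, this is less than one for large $n$. ∎

**Theorem 2:** Let $\beta\ge0$ and $1\le r<s<\infty$. Let $p_j,\alpha_j$ be any weights for which the series (10) converges. Then there are a search satisfying all the other hypotheses of Theorem 1, and a bounded $Q$, for which (6) fails.

**Proof:** Let $W=\{0,1,2,\dots\}$ and $\gamma\{n\}=2^{-n-1}$, and let $w_0$ have law $\gamma$. Fix $0<\eta\le1/2$. When $w_j=n$, let $G_j$ be

$$\eta\alpha_j2^{-\beta n}\gamma+\tfrac12\,2^{-\sigma n}\delta_{n+1},$$

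with the remaining mass placed at the point $1$. The exploration condition holds with $k_A(n)=\eta\gamma(A)2^{-\beta n}$ and $c_A=\eta\gamma(A)$.

Take $H(n,\cdot)=\gamma+\delta_1+2^{-\sigma n}\delta_{n+1}$. The first two terms contribute to $fH$ a function bounded by $5\|f\|_1$. Since $\sigma+1/s=1/r$, the contribution of the third has $L^s$ norm

$$C\Big(\sum_n\big(2^{-n/r}f(n)\big)^s\Big)^{1/s}\le C\Big(\sum_n2^{-n}f(n)^r\Big)^{1/r}.$$

This proves (9).

Apply Lemma 1 with $A=\{0\}$, $S_n=\{n\}$, $u_j=p_j/2$ and $b=\sigma\log2$. If $\beta>0$, take $\eta_j=0$, $v_{1j}=p_j\alpha_j$ and $h_1=\beta\log 2$. If $\beta=0$, take an empty sum over $l$ and $\eta_j=\eta p_j\alpha_j$, with $\eta$ small enough. ∎

**HIERARCHICAL SEARCH WITH A MIXTURE:** Let a domain be divided into finitely many blocks, each block be divided in the same way, and so on indefinitely. A point is then a sequence of digits. Accordingly, let $W=I^{\mathbb N}$ and $\gamma=\pi^{\otimes\mathbb N}$, where $2\le|I|<\infty$ and $\pi$ is a strictly positive law on $I$.

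A *digit kernel* is a stochastic matrix $\kappa$ on $I$ with positive entries such that $R(x,y)=\pi(x)\kappa(x,y)$ is symmetric. Applying $\kappa$ independently to all digits gives a kernel $K$ on $W$ that preserves $\gamma$. Write

$$K(S,A)=\int_SK(x,A)\,\gamma(dx).$$

Let $D(\cdot\|\cdot)$ denote relative entropy, and let $D(\mu)=D(\mu\|\pi)$. For laws $\mu,\nu$ on $I$, put

$$(15)\qquad J(\mu,\nu)=\min\{D(P\|R):P\text{ is a law on }I^2\text{ with marginals }\mu,\nu\}.$$

This function is symmetric, and $J(\mu,\nu)\ge D(\mu)$.

Let $\kappa_1,\dots,\kappa_m$ be digit kernels, with associated $K_l,R_l,J_l$. Let $\bar K$ be a mixture of $K_1,\dots,K_m$ with fixed positive weights. Consider the search in which $w_0$ has law $\gamma$ and

$$(16)\qquad G_j=\alpha_j\gamma+(1-\alpha_j)\bar K(w_j,\cdot).$$

The choice $\alpha_j\equiv0$ is allowed.

**Theorem 3:** The search (16) converges for every $Q$ if and only if at least one of the following holds.

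(a) $\sum p_j\alpha_j=\infty$.

(b) $\sum p_j=\infty$, and for each $i\in\{1,\dots,m\}$ there is a probability vector $(\theta_1,\dots,\theta_m)$ such that

$$(17)\qquad \sum_l\theta_l\big[J_l(\mu,\pi)+J_l(\nu,\pi)\big]\le2J_i(\mu,\nu)\quad\text{for all }\mu,\nu .$$

If neither holds, convergence fails for a bounded $Q$.

Two lemmas precede the proof. The first reduces convergence to an inequality between sets, and the second derives that inequality from (17).

**Lemma 2:** Let $K$ be any Markov kernel preserving $\gamma$. Suppose that, for a given set $A$,

$$(18)\qquad 0<K(S,S)\le C\,K(S,A)\quad\text{whenever }\gamma(S)>0.$$

Then the search with $T_j=K(w_j,\cdot)$, started from any density, produces a trial point in $A$ WP1.

**Proof:** Put $h_0=1$ and

$$h_{n+1}(x)=\int_{A^c}\max\big(h_n(x),h_n(y)\big)K(x,dy).$$

The next basepoint is either the old one or the trial point. By induction, $h_n(x)$ therefore bounds the probability that the first $n$ trials of a search started at $x$ miss $A$. The functions $h_n$ decrease to a limit $h$, which satisfies

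$$(19)\qquad h(x)K(x,A)=\int_{A^c}\big(h(y)-h(x)\big)^+K(x,dy).$$

Suppose that $h^*=\operatorname{ess\,sup}h>0$. Let $0<\eta<h^*$ and $S=\{h>h^*-\eta\}$. Since $K$ preserves $\gamma$, one has $K(x,\{h>h^*\})=0$ for almost every $x$. For almost every $x\in S$, the right side of (19) is thus at most $\eta K(x,S)$. Integration over $S$ gives

$$(h^*-\eta)K(S,A)\le\eta K(S,S),$$

which contradicts (18) for small $\eta$. Hence $h=0$ almost everywhere. ∎

**Lemma 3:** Let $\kappa$ be a digit kernel, with associated $K,R,J$. Let $\theta$ be a probability vector and let $0<\lambda'<\lambda$. Suppose that, for all $\mu,\nu$,

$$(20)\qquad \sum_l\theta_l\big[J_l(\mu,\pi)+J_l(\nu,\pi)\big]\le2\lambda J(\mu,\nu),$$

$$(21)\qquad D(\mu)+D(\nu)\le2\lambda'J(\mu,\nu).$$

Then for each $A$ with $\gamma(A)>0$ there is a constant $C_A$ such that

$$(22)\qquad K(S,S)^\lambda\le C_A\sum_lK_l(S,A)\quad\text{for all }S.$$

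Moreover, every digit kernel satisfies (21) with some $\lambda'<1$.

**Proof:** Discard the indices with $\theta_l=0$. In parts 1°–3°, constants depend only on the kernels and on $\theta,\lambda,\lambda'$.

1°) *One digit.* Let $\Gamma$ attain $J_l(\mu,\pi)$. It is positive on $\operatorname{supp}\mu\times I$, because the product coupling is positive there and $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers give the familiar form

$$(23)\qquad \Gamma(x,y)=\mu(x)\frac{\kappa_l(x,y)e^{\phi(y)}}{(\kappa_le^\phi)(x)} .$$

Let $\omega=\max\phi-\min\phi$. Since the second marginal is $\pi$, the vector $\pi e^{-\phi}$ is a nonnegative combination of the rows of $\kappa_l$. These rows are positive, so $\omega\le C$.

The ratio $\Gamma(y|x)/\kappa_l(x,y)$ lies in $[e^{-\omega},e^\omega]$. In particular $\Gamma(y|x)\ge c$. Bounding relative entropy by the $\chi^2$ distance, one obtains

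$$(24)\qquad J_l(\mu,\pi)\le D(\mu)+C\omega^2,\qquad \operatorname{Var}_\Gamma\Big\{\log\frac{\Gamma}{R_l}(X,Y)\,\Big|\,X\Big\}\ge c\,\omega^2 .$$

For $k=2,4$, the inequality $t|\log t|^k\le C(t\log t-t+1)$ holds on bounded intervals of $t\ge0$. Hence every law $P$ on $I^2$ satisfies

$$(25)\qquad E_P\big|\log(P/R)\big|^k\le C\,D(P\|R)\qquad(k=2,4),$$

and likewise with $R_l$ in place of $R$.

2°) *Finitely many digits.* Let $S,A\subseteq I^n$, with $S$ nonempty, and put $L=-\log K(S,S)$. Let $(X,Z)$ have the law $R^{\otimes n}$ conditioned on $S\times S$, and generate it digit by digit. Let $P_i$ be the conditional law of $(X_i,Z_i)$ given the earlier pairs, with marginals $\mu_i,\nu_i$. Let $\Gamma_{li}$ and $\Gamma'_{li}$ attain $J_l(\mu_i,\pi)$ and $J_l(\nu_i,\pi)$.

After drawing $(X_i,Z_i)$, draw $Y_{li}$ from $\Gamma_{li}(\cdot|X_i)$ and $Y'_{li}$ from $\Gamma'_{li}(\cdot|Z_i)$ for every $l$, all conditionally independently. Below, "the past" means everything drawn before stage $i$. Given the past, $(X_i,Y_{li})$ has law $\Gamma_{li}$. Each word $Y_l$, and likewise each $Y'_l$, thus has law $\pi^{\otimes n}$. Put

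$$\Lambda_l=\sum_i\log\frac{\Gamma_{li}}{R_l}(X_i,Y_{li}),\qquad \Lambda'_l=\sum_i\log\frac{\Gamma'_{li}}{R_l}(Z_i,Y'_{li}),$$

$$\Xi=\sum_l\theta_l(\Lambda_l+\Lambda'_l)-2\lambda L .$$

For fixed words $x,y$, successive conditioning gives

$$E\{e^{-\Lambda_l};X=x,Y_l=y\}\le\prod_iR_l(x_i,y_i).$$

Since $X\in S$, it follows that $K_l(S,A)\ge E\{e^{-\Lambda_l};Y_l\in A\}$. The same holds for the primed variables. By convexity of the exponential,

$$(26)\qquad \sum_l\theta_lK_l(S,A)\ge K(S,S)^\lambda\,E\{e^{-\Xi/2};\ Y_l,Y'_l\in A\text{ for all }l\}.$$

3°) *Fluctuations.* It will be shown that, uniformly in $n$ and $S$,

$$(27)\qquad P\{\Xi\le C_0\}\ge c_0>0 .$$

Put $d_i=D(P_i\|R)$ and $d=\sum d_i$. By the definition of $(X,Z)$,

$$(28)\qquad \sum_i\log\frac{P_i}{R}(X_i,Z_i)=L\quad\text{WP1}.$$

Given the past, the $i$-th term has mean $d_i$ and, by (25), variance at most $Cd_i$. Therefore $E\{d\}=L$ and $E\{d^2\}\le L^2+CL$.

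Substitute (28) in $\Xi$ and collect the terms of each stage, so that $\Xi=\sum\xi_i$. Given the past, let $\xi_i$ have mean $-a_i$ and variance $v_i$. Then

$$a_i=2\lambda d_i-\sum_l\theta_l\big[J_l(\mu_i,\pi)+J_l(\nu_i,\pi)\big].$$

Since $d_i\ge J(\mu_i,\nu_i)$, condition (20) gives $0\le a_i\le2\lambda d_i$. It also bounds each $J_l$ in this formula by $Cd_i$. By (25), the conditional second and fourth moments of $\xi_i$ are then at most $Cd_i$.

Let $\Omega_i$ be the sum of the numbers $\omega^2$ belonging to the couplings $\Gamma_{li},\Gamma'_{li}$. By (21), (24) and conditional independence,

$$a_i\ge2(\lambda-\lambda')d_i-C\Omega_i,\qquad v_i\ge c\,\Omega_i .$$

Consequently

$$(29)\qquad d_i\le C(a_i+v_i).$$

Write $\Xi=M-a$, where $a=\sum a_i\ge0$ and $M=\sum(\xi_i+a_i)$ is a sum of martingale differences. Then $E\{M^2\}=E\{\sum v_i\}\le CL$. The Burkholder–Rosenthal inequality [15] gives

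$$E\{M^4\}\le C\Big(E\Big\{\Big(\sum v_i\Big)^2\Big\}+\sum E\{(\xi_i+a_i)^4\}\Big)\le C(L^2+L).$$

By (29), at least one of $E\{M^2\}$ and $E\{a\}$ is at least $c_1L$, for a constant $c_1>0$. Suppose first that $L\ge L_0$, where $L_0\ge1$ is a large constant.

If $E\{M^2\}\ge c_1L$, Hölder's inequality gives

$$E|M|\ge (E\{M^2\})^{3/2}(E\{M^4\})^{-1/2}\ge c\sqrt L .$$

Since $M$ has mean zero, $\frac12E|M|\le(E\{M^2\}P\{M<0\})^{1/2}$. Hence $P\{\Xi<0\}\ge c$.

If $E\{a\}\ge c_1L$, note that $E\{a^2\}\le4\lambda^2E\{d^2\}\le CL^2$. The Paley–Zygmund inequality gives $P\{a\ge c_1L/2\}\ge c_2>0$. Chebyshev's inequality gives $P\{M>c_1L/2\}\le C/L$, which is at most $c_2/2$ if $L_0$ is large. Hence $P\{\Xi\le0\}\ge c_2/2$.

Finally, for $L<L_0$, Chebyshev's inequality and $\Xi\le M$ give (27) directly.

4°) *Arbitrary sets.* Put $\eta_0=c_0/(4m)$. If $\gamma(A)>1-\eta_0$, then (26) and (27) prove (22) for subsets of $I^n$, with a constant independent of $n,S,A$. The quantities in (22) are continuous under approximation of $S$ and $A$ in $\gamma$-measure, because all the kernels preserve $\gamma$. Thus (22) holds for all $S,A\subseteq W$ with $\gamma(A)>1-\eta_0$.

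Now let $\gamma(A)>0$. By martingale convergence there is a word $u$, of some length $k$, whose section $A_u=\{y:uy\in A\}$ has measure above $1-\eta_0$. Let $S^*$ be the union of the sections $S_v$, $v\in I^k$. Then $K(S,S)\le K(S^*,S^*)$, and

$$K_l(S,A)\ge\sum_vR_l^{\otimes k}(v,u)K_l(S_v,A_u)\ge(\min R_l)^kK_l(S^*,A_u).$$

So (22) for $S^*,A_u$ implies (22) for $S,A$.

5°) *The last assertion.* Let $|\cdot|$ be the $\ell^1$ norm on $I$. The chain rule, the data processing inequality and Pinsker's inequality give

$$J(\mu,\nu)-D(\mu)\ge\tfrac12|\nu-\mu\kappa|^2,\qquad J(\mu,\nu)-D(\nu)\ge\tfrac12|\mu-\nu\kappa|^2 .$$

Since $\kappa$ is positive, $|\mu\kappa-\pi|\le(1-c)|\mu-\pi|$ for every $\mu$. By the triangle inequality,

$$|\mu-\pi|+|\nu-\pi|\le C\big(|\nu-\mu\kappa|+|\mu-\nu\kappa|\big).$$

As $D(\mu)\le C|\mu-\pi|^2$, it follows that

$$D(\mu)+D(\nu)\le C\big[2J(\mu,\nu)-D(\mu)-D(\nu)\big].$$

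This is (21) with $\lambda'=C/(1+C)$. ∎

**Proof of Theorem 3:** *Sufficiency.* Case (a) is Theorem 1 with $\beta=0$. Suppose that (b) holds and (a) does not, and let $\gamma(A)>0$. Lemma 3, applied to each $\kappa=\kappa_i$ with $\lambda=1$, gives $\bar K(S,S)\le C\bar K(S,A)$.

If $\gamma(S)>0$, some section $S_u$ has measure above $1/2$. Then $K_1(S_u,S_u)\ge2\gamma(S_u)-1>0$, and so $\bar K(S,S)>0$. Thus $\bar K$ satisfies (18).

The choice between a basic trial, a $\bar K$-trial and a repetition of the basepoint can be made by independent random variables. WP1 they prescribe finitely many basic trials and infinitely many $\bar K$-trials. Condition on these variables. The basepoint following the last basic trial has a density, since all the kernels preserve $\gamma$. Lemma 2 applies from that time on, with repetitions deleted.

*Necessity.* Suppose first that $\sum p_j<\infty$, and take $Q=-1_A$. Until $A$ is reached, the basepoint remains $w_0$. The probability of reaching $A$ is therefore at most $\gamma(A)(1+\sum p_j)$. This is below one for a set of small positive measure.

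It remains to treat the case in which $\sum p_j\alpha_j<\infty$ and, for some $i$, no vector $\theta$ satisfies (17). Put

$$\Delta_l(\mu,\nu)=J_l(\mu,\pi)+J_l(\nu,\pi)-2J_i(\mu,\nu).$$

For every $\theta$ there is a pair $(\mu,\nu)$ with $\sum\theta_l\Delta_l>0$. By compactness, finitely many pairs serve for all $\theta$. By the minimax theorem for matrix games, some weighted average over these pairs makes every $\Delta_l$ positive. The weights may be taken rational, and hence equal if pairs are repeated.

List the members of the pairs as $\mu^1,\dots,\mu^t$, and let $k'$ be the index paired with $k$. By the symmetry of $J_i$, there are numbers $0<b<h$ with

$$(30)\qquad \sum_k\big[J_i(\mu^k,\mu^{k'})-D(\mu^k)\big]<b<h<\min_l\sum_k\big[J_l(\mu^k,\pi)-D(\mu^k)\big].$$

The *type* of a word is its empirical law. Let words $x^{(n)}$ of length $n$ have types $\mu_n\to\mu$, and let $\nu_n\to\nu$ be types of length $n$. The probability that a digit kernel turns $x^{(n)}$ into a word of type $\nu_n$ is

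$$(31)\qquad \exp\big(-n[J(\mu,\nu)-D(\mu)]+o(n)\big).$$

Indeed, there are polynomially many joint types, and a joint type $P$ with first marginal $\mu_n$ has probability $\exp(-n[D(P\|R)-D(\mu_n)]+O(\log n))$; see [16]. Every limit of joint types with marginals $\mu_n,\nu_n$ couples $\mu$ and $\nu$. Conversely, any such coupling $P$ can be approximated by these joint types: round $(1-\epsilon)nP$ down, complete the row and column sums, and let $\epsilon\to0$.

Divide the digit positions into $t$ residue classes, and choose types $\mu_n^k\to\mu^k$ of length $n$. Let $S_n$ be the set on which, for every $k$, the first $n$ digits of class $k$ have type $\mu^k_n$ if $n$ is even, and type $\mu_n^{k'}$ if $n$ is odd. Then $\gamma(S_n)>0$.

By the strong law of large numbers and Egorov's theorem, there is a set $A$ of positive measure on which the types in all classes converge uniformly to $\pi$. Since $\gamma$ has no atoms, $A$ can be reduced so that $\gamma(A)\sum p_j\alpha_j<1$. By (30), not all $\mu^k$ equal $\pi$, so $S_n$ and $A$ are disjoint for large $n$.

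Formula (31) holds along every admissible sequence of words and types, so its error is uniform over the sets just defined. With (30) it gives, for large $n$ and all $x\in S_n$,

$$(32)\qquad \bar K(x,S_{n+1})\ge e^{-bn},\qquad \bar K(x,A)\le e^{-hn}.$$

Apply Lemma 1 with $h_1=h$, $u_j=v_{1j}=p_j(1-\alpha_j)$ and $\eta_j=p_j\alpha_j\gamma(A)$. Condition (14) holds because $h/b>1$. ∎

**Remark:** For a single digit kernel, (17) reads $J(\mu,\pi)+J(\nu,\pi)\le2J(\mu,\nu)$. If one component of $\bar K$ is the basic search itself, then $J_l(\mu,\pi)=D(\mu)$ for that component, and (17) holds whatever the others are. This agrees with (1).

**EXAMPLES:** Let $I=\{-1,1\}$ with $\pi$ uniform. Up to a null set, $(W,\gamma)$ is the unit interval with Lebesgue measure. Let $\kappa_\rho$ flip a digit with probability $(1-\rho)/2$, and write $K_\rho,J_\rho$ accordingly. Then $K_0(x,\cdot)=\gamma$. For $\rho>0$, the strong law shows that $K_\rho(x,\cdot)$ is singular with respect to $\gamma$ for every $x$.

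Let a wide mutation take the place of the basic search, and mix it with a narrower one:

$$(33)\qquad G_j=\alpha_jK_\rho(w_j,\cdot)+(1-\alpha_j)K_\tau(w_j,\cdot),\qquad 0<\rho\le\tau<1 .$$

Assume that $w_0$ has law $\gamma$ and that $\sup\alpha_j<1$. Put

$$(34)\qquad \beta_\rho=\frac{\rho^2}{1-\rho^2},\qquad \sigma=\frac{1-\tau}{1+\tau},\qquad \chi=\frac{\beta_\rho}{\sigma}.$$

**Theorem 4:** The search (33) has the following properties.

(a) If $\sum p_j\alpha_jB_j^{-\chi}=\infty$, it converges for every $Q$.

(b) If $\tau\le1/2$ and $\sum p_j=\infty$, it converges for every $Q$.

(c) If $\tau>1/2$ and $\sum p_j\alpha_jB_j^{-\chi'}<\infty$ for some $\chi'<\chi$, it fails to converge for some bounded $Q$.

**Proof:** Two published inequalities are used. Bonami's [9] states that $\|K_\rho f\|_s\le\|f\|_r$ if $1<r<s$ and $\rho^2\le(r-1)/(s-1)$. Borell's [10,11] states that $\|\kappa_\rho f\|_s\ge\|f\|_r$ for positive $f$ on $I$, if $s<r<1$ and $\rho^2\le(1-r)/(1-s)$. In the latter, norms refer to $\pi$, and $\|f\|_0=\exp E_\pi\log f$.

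By Bonami's inequality and symmetry of the kernels, (9) holds with $H=K_\rho+K_\tau$, $r=1+\tau$ and $s=1+1/\tau$. This gives the value of $\sigma$ in (34).

Write $\beta=\beta_\rho$, and normalize $\phi$ in (23) by $E_\pi\phi=0$. Borell's inequality with $r=0$ and $s=-1/\beta$ gives $E_\pi(\kappa_\rho e^\phi)^{-1/\beta}\le1$. The entropy inequality $E_\mu g\le D(\mu)+\log E_\pi e^g$, with $g=-\beta^{-1}\log\kappa_\rho e^\phi$, now yields

$$J_\rho(\mu,\pi)=D(\mu)-E_\mu\log\kappa_\rho e^\phi\le(1+\beta)D(\mu).$$

The kernel $\kappa_0$ has $J_0(\mu,\nu)=D(\mu)+D(\nu)$ and $K_0(S,S)=\gamma(S)^2$. Apply Lemma 3 with $\kappa=\kappa_0$, the single component $\kappa_\rho$, $\lambda=(1+\beta)/2$ and $\lambda'=1/2$. It gives

$$\gamma(S)^{1+\beta}\le C_AK_\rho(S,A).$$

For $S=\{x:K_\rho(x,A)<t^\beta/C_A\}$, this implies $\gamma(S)\le t$. Thus $k_A=K_\rho(\cdot,A)$ satisfies (8), and (a) follows from Theorem 1.

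Next, $\beta_\tau/\sigma=\tau^2/(1-\tau)^2$. If $\tau\le1/2$, then $\beta_\rho\le\beta_\tau\le\sigma$. At least one of the series $\sum p_j\alpha_j/B_j$ and $\sum p_j(1-\alpha_j)/B_j$ diverges. Theorem 1, applied to the corresponding component of (33), proves (b).

For (c), let $\mu,\nu$ have means $z,z'$. Then $J_\rho(\mu,\nu)$ is the Legendre transform, at $(z,z')$, of the logarithmic moment generating function of two unbiased signs with correlation $\rho$. Inverting their covariance matrix gives

$$J_\rho(\mu,\nu)=\frac{z^2-2\rho zz'+z'^2}{2(1-\rho^2)}+o(z^2+z'^2).$$

Since $D(\mu)\sim z^2/2$ as $z\to0$,

$$J_\tau(\mu,\mu)-D(\mu)\sim\tfrac12\sigma z^2,\qquad J_\rho(\mu,\pi)-D(\mu)\sim\tfrac12\beta_\rho z^2,$$

and the second relation also holds with $\tau$ in place of $\rho$. Here $\beta_\tau>\sigma$, because $\tau>1/2$.

Fix a small $z\neq0$. Construct $S_n$ and $A$ as in Theorem 3, now with one class and with types tending to $\mu$. By (31), there are positive $b,h_1,h_2$ with $h_1/b>\chi'$ and $h_2/b>1$ such that, for large $n$ and $x\in S_n$,

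$$K_\tau(x,S_{n+1})\ge e^{-bn},\qquad K_\rho(x,A)\le e^{-h_1n},\qquad K_\tau(x,A)\le e^{-h_2n}.$$

Lemma 1 applies with $u_j=p_j(1-\sup_i\alpha_i)$, $v_{1j}=p_j\alpha_j$, $v_{2j}=p_j$ and $\eta_j=0$. ∎

**Corollary:** Let $p_j=1$, and let $w_0$ have law $\gamma$.

1°) Search with a single flip probability $f\in(0,1/2]$ converges for every $Q$ if and only if $f\ge1/4$.

2°) If $\tau>1/2$ and $\alpha_j=\frac12(j+1)^{-a}$ with $a\ge0$, the search (33) converges for every $Q$ if and only if

$$(35)\qquad a\le1-\frac{\rho^2}{1-\rho^2}\cdot\frac{1+\tau}{1-\tau}.$$

The first statement follows from (b) and (c) with $\alpha_j=0$ and $\tau=1-2f$; the case $f=1/2$ is pure random search. The second follows from (a) and (c).

**Remark 1:** The bound $K_\rho(x,A)\le e^{-h_1n}$ on $S_n$ is available for every $\rho>0$, and likewise for $K_\tau$. For this $A$, even the essential infimum of $G_j(A)$ over the basepoint is zero at every iteration. The test by infima therefore gives neither (a) nor (b).

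**Remark 2:** As $\rho\to0$, the boundary (35) tends to the value $a=1$ given by (1). For $\rho>0$ it depends on the other component of the mixture. Flip probability $1/3$ converges for every $Q$ when used alone. When it is mixed with flip probability $1/5$, its weight may decrease like $j^{-1/2}$, but like no faster power. When it is mixed in any fixed proportion with flip probability $1/10$, one has $\chi=9/8$, and convergence fails for some $Q$.

**CONCLUSION:** Convergence of statistical search for an arbitrary measurable performance index does not require a basic search component, or a positive lower bound on the chance of hitting the target. Under the exploration and domination conditions, the series (10) replaces (1) and cannot be improved for the class. For the hierarchical mixtures (16), Theorem 3 decides convergence completely.

Nonreversible digit kernels and kernels with zero entries are not covered by Theorem 3. For the varying mixture (33), the answer is complete for power weights, while a gap remains between (a) and (c) of Theorem 4 for general weights near the critical order.
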